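\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\E}{\mathbb{E}}
\title{A Nearly Optimal Adaptive Descent Method\\ for Pseudo-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gabidullina proved an $O(1/k)$ rate for an adaptive steepest descent method on
pseudo-convex functions that satisfy Condition~A with a constant $\mu$ and the
inequality $\theta(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*}$. We determine the
optimal rate for such functions on $\Rn$, jointly in $k$ and $\theta$. In high
dimension, the best expected error attainable by $k$ evaluations from initial
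distance $R$ is of order
\[
\mu R^2\min\{\theta^{-2}k^{-2},\ \theta^{-1}k^{-5/3},\ k^{-1}\},
\]
up to a factor $(\ln k)^{1/3}$ in the middle term. That term improves
polynomially both on accelerated quasar-convex methods and on normalized
gradient descent. Our method is monotone, does not use $\theta$, and needs
neither bounded gradients nor bounded Lebesgue sets. A fully adaptive version
has the same rate in $k$ and $\theta$. The lower bound holds for all randomized
first-order methods.

\medskip\noindent
{\bf keywords:} pseudo-convex function, quasar-convexity, acceleration, adaptive
method, rate of convergence, lower complexity bound\\
{\bf MSC classes:} 90C26, 90C30, 90C60, 65K05
\end{abstract}

\section{Introduction}

Descent along the antigradient goes back to Cauchy. For a non-convex objective,
its convergence to the optimal value $f^*=f(x^*)$ requires a structural
assumption. One classical assumption is pseudo-convexity \cite{Man}. Another is
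the inequality
\begin{equation}\label{theta}
\theta\,(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*},
\end{equation}
known as weak quasi-convexity \cite{HMR} or quasar-convexity \cite{HSS}. Despite
the names, neither assumption implies the other. We ask how fast a function can
be minimized when both hold. Work is measured in \emph{calls}, each of which
returns $f$ and $\nabla f$ at one point. Below, $\mu$ is the smoothness constant
and $R$ bounds the initial distance to $x^*$.

In \cite{Gab}, Gabidullina studied an adaptive steepest descent method for
pseudo-convex functions under a one-sided smoothness assumption called
Condition~A. The main theorem there also assumes (\ref{theta}) along the
iterates, a bounded gradient and a bounded Lebesgue set. It gives an error of
order $\theta^{-2}k^{-1}$, with a constant proportional to the squared diameter
of that set.

In \cite{Nes84,HLS}, normalized gradient steps were analyzed for quasi-convex
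functions. For smooth objectives they give the error $O(\mu R^2/k)$ without
(\ref{theta}).

In \cite{GGK,NGGD}, acceleration under (\ref{theta}) was obtained by exact
minimization over lines or subspaces. In \cite{HSS}, a binary search gave the
error $O(\mu R^2\theta^{-2}k^{-2})$ up to logarithms. That paper also proves a
matching lower bound for deterministic methods, over functions that are not
required to be pseudo-convex. In \cite{WW}, randomization removed the search.

In \cite{MR20}, an accelerated method with a binary search was built for
tilted-convex functions, which satisfy both of our structural assumptions.
Recent work treats constraints \cite{MR25} and noisy function values \cite{GH}.
For adaptation to an unknown $R$ in the convex case, see \cite{CH,Ora}.

Thus the best rate known to us under both assumptions is
$\mu R^2\min\{\theta^{-2}k^{-2},k^{-1}\}$, and each of its terms uses only one of
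them. Our main contribution is to show that together they give more.
Theorem~\ref{main} adds a third term, $(\ln k)^{1/3}\theta^{-1}k^{-5/3}$. Apart
from the logarithm, it is the smallest of the three for
$k^{-2/3}<\theta<k^{-1/3}$. At $\theta=k^{-1/2}$, for instance, it replaces
$k^{-1}$ by $k^{-7/6}$. Theorem~\ref{lower} shows that all three terms are
sharp, except possibly for the logarithm. The term $\theta^{-2}k^{-2}$ is attained
deterministically with no logarithmic loss, and Corollary~\ref{adapt} removes
all knowledge of the parameters.

Our setting differs from that of \cite{Gab} as follows. We drop both boundedness
assumptions. We take pseudo-convexity and Condition~A on the whole space, which
is one of the cases allowed there. Since we change the method, we impose
(\ref{theta}) on the Lebesgue set instead of one trajectory.

Several ingredients are classical: Nesterov's coupling of two sequences
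\cite{Nes83}, the null steps of bundle methods (see \cite{LNN}), the conditional
gradient step \cite{FW}, and Haugazeau's projection onto two half-spaces
\cite{Hau}. The new idea is to pick at random a remote point from which all the
remaining Lebesgue sets are almost equally distant. Its projections onto these
sets must often have large gradients, and steepest descent steps taken from
them make large progress.

Section~2 contains the definitions and two basic rules. Section~3 states the
algorithm and proves its rate. Section~4 proves the lower bound, and Section~5
concludes.

\section{Definitions and Preliminaries}

We minimize a continuously differentiable function $f$ over $\Rn$ from a
starting point $x_0$. Fix a minimizer $x^*$ and a number $R>0$ with
$\|x_0-x^*\|\le R$. Put $K_t=\{x:f(x)\le t\}$ and
$\nu(x)=\nabla f(x)/\|\nabla f(x)\|$. The Lebesgue set at $x_0$ is $K_{f(x_0)}$.

\begin{definition}[pseudo-convexity]
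The function $f$ is pseudo-convex if $f(y)<f(x)$ implies
$\ip{\nabla f(x)}{y-x}<0$.
\end{definition}

A stationary point of such a function is optimal. All procedures below stop if
they meet one, so $\nu$ is defined wherever it is used.

\begin{definition}[Condition A]
The function $f$ satisfies Condition~A with constant $\mu>0$ if, for all $x,y$
and $\alpha\in[0,1]$,
\[
f(\alpha x+(1-\alpha)y)\ge\alpha f(x)+(1-\alpha)f(y)
-\alpha(1-\alpha)\mu\|x-y\|^2 .
\]
\end{definition}

Equivalently, $f-\mu\|\cdot\|^2$ is concave, that is,
\begin{equation}\label{upper}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\mu\|y-x\|^2 .
\end{equation}

\begin{remark}[other exponents]
In \cite{Gab}, the square may be replaced by a power $v>2$. On $\Rn$ this adds
nothing. It gives $\ip{\nabla f(y)-\nabla f(x)}{y-x}\le2\mu\|y-x\|^v$, and
dividing $[x,y]$ into $l$ equal parts improves the right side by the factor
$l^{2-v}\to0$. Hence $f$ is concave and, being bounded below, constant.
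\end{remark}

In Sections~2 and~3, $f$ is pseudo-convex and satisfies Condition~A. We describe
and analyze the method for $\mu=1$; in general it is applied to $f/\mu$. Write
$x^+=x-\frac12\nabla f(x)$ for the steepest descent step. By (\ref{upper}),
\begin{equation}\label{basic}
\|x^+-x\|^2=\tfrac14\|\nabla f(x)\|^2\le f(x)-f(x^+)\le f(x)-f^*\le\|x-x^*\|^2 .
\end{equation}
If $0\le r<\sqrt{f(x)-f^*}$, then $f(x^*+r\nu(x))\le f^*+r^2<f(x)$.
Pseudo-convexity therefore gives
\begin{equation}\label{depth}
\ip{\nu(x)}{x-x^*}\ge\sqrt{f(x)-f^*}\ge0 .
\end{equation}
For $x\in K_{f(x_0)}$ define
\[
a(x)=\inf\{\ip{\nabla f(z)}{z-x^*}:\ f(x)\le f(z)\le f(x_0)\}.
\]
This is a nondecreasing function of $f(x)$, and $0\le a(x)\le2R^2$ by
(\ref{basic}) and (\ref{depth}). If (\ref{theta}) holds on $K_{f(x_0)}$, then
\begin{equation}\label{atheta}
\theta(f(x)-f^*)\le a(x).
\end{equation}
The \emph{record} is the best point evaluated so far.

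For the rest of this section, fix an integer $T\ge1$ and put $d=R/\sqrt T$. The
first lemma is the standard analysis of normalized steps \cite{Nes84,HLS}.

\begin{lemma}[normalized steps]\label{norm}
Let $w_0=x_0$ and $w_{i+1}=w_i-d\nu(w_i)$. Then $\|w_i-x^*\|^2\le2R^2$ for $i<T$,
and $\min_{i<T}f(w_i)-f^*\le d^2$. Moreover, at least $7T/8$ of the indices $i<T$
satisfy
\begin{equation}\label{good}
\ip{\nu(w_i)}{w_i-x^*}\le8d .
\end{equation}
\end{lemma}

\begin{proof}
Let $q_i\ge0$ be the left side of (\ref{good}). We have
$\|w_{i+1}-x^*\|^2=\|w_i-x^*\|^2-2dq_i+d^2$. This gives the first claim and, on
summation, $\sum_{i<T}q_i\le Td$. Now use (\ref{depth}) and Markov's inequality.
\end{proof}

\begin{definition}[probe]
Let $S$ be a nonempty compact set of diameter at most $2d$, and let
$0<s\le1/2$. Choose a \emph{target} $\hat z$ minimizing $\ip{\nabla f(p)}{z}$ over
$z\in S$. The point $y=(1-s)p+s\hat z$ is the \emph{probe} from $p$ to $S$ with
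weight $s$.
\end{definition}

\begin{lemma}[a high probe separates]\label{probe}
If $f(y)>f(p)+16s^2d^2$, then $\ip{\nabla f(y)}{z-y}>0$ for all $z\in S$.
\end{lemma}

\begin{proof}
Put $p'=p+\frac{s}{1-s}(\hat z-z)$. Then $\ip{\nabla f(p)}{p'-p}\le0$ and
$\|p'-p\|\le4sd$. Thus $f(p')<f(y)$ by (\ref{upper}), and
$\ip{\nabla f(y)}{p'-y}<0$. It remains to note that $y=(1-s)p'+sz$.
\end{proof}

The first rule lowers the function value. It acts on a point $x$ and on an
estimate $w$ of $x^*$.

\medskip\noindent
{\bf Rule D} (parameter $0<s\le1/2$). Put
\[
\sigma=\min\Bigl\{s,\frac{\sqrt{f(x_0)-f(x)}}{4d}\Bigr\},\qquad
\delta=16\sigma^2d^2 .
\]
Let $y$ be the probe with weight $\sigma$ from $x$ to the ball of radius $d$
about $w$. If $f(y)\le f(x)+\delta$ and $f(y^+)\le f(x)-\delta$, replace $x$ by
$y^+$. Such a step is \emph{full} if $\sigma=s$ and \emph{short} if $\sigma<s$.
Otherwise replace $w$ by $w-d\nu(y)$; this is a \emph{null} step.

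\begin{lemma}[number of null and short steps]\label{ruleD}
Apply Rule~D finitely many times, starting with $w=x_0$ and $f(x)\le f(x_0^+)$.
Between applications, $x$ may be replaced by any better point. Suppose that the
final record $\bar x$ satisfies $a(\bar x)\ge40sd^2$. Then there are at most $T$
null steps and at most $T$ short steps, and always $\|w-x^*\|\le R$.
\end{lemma}

\begin{proof}
We show that at every null step
\begin{equation}\label{margin}
\ip{\nu(y)}{w-x^*}\ge d .
\end{equation}
Each null step then reduces $\|w-x^*\|^2$ by at least $d^2=R^2/T$, which proves
the claims about null steps and about $w$.

If $f(y)>f(x)+\delta$, Lemma~\ref{probe} with $z=w-d\nu(y)$ gives
$\ip{\nu(y)}{w-y}>d$. Together with (\ref{depth}), this yields (\ref{margin}).

Otherwise $f(x)-\delta<f(y^+)\le f(y)\le f(x)+\delta\le f(x_0)$. By
(\ref{basic}), $g=\nabla f(y)$ satisfies $\|g\|\le\sqrt{8\delta}\le12\sigma d$.
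Put $x(\lambda)=x+\lambda(x^*-x)$. Then
\[
\frac{\mathrm d}{\mathrm d\lambda}f(x(\lambda))
=-\frac{\ip{\nabla f(x(\lambda))}{x(\lambda)-x^*}}{1-\lambda}\le0 .
\]
While $f(x(\lambda))\ge f(y)$, this derivative is at most
$-a(\bar x)\le-40\sigma d^2$. Since $\frac25\sigma\cdot40\sigma d^2=\delta$ and
$f(x)-\delta<f(y)$, some $\lambda\in[0,\frac25\sigma]$ has $f(x(\lambda))<f(y)$.
For this $\lambda$ we have $\ip{g}{y-x(\lambda)}>0$. Write
$x(\sigma)=(1-\kappa)x(\lambda)+\kappa x^*$, where
$\kappa=\frac{\sigma-\lambda}{1-\lambda}\ge\frac35\sigma$. The target $\hat z$ of
the probe then satisfies
\[
\sigma\ip{g}{\hat z-x^*}=\ip{g}{y-x(\sigma)}\ge\kappa\ip{g}{y-x^*}
\ge24\sigma^2d^2 .
\]
Hence $\ip{\nu(y)}{\hat z-x^*}\ge2d$, and (\ref{margin}) follows from
$\|\hat z-w\|\le d$.

Finally, $\|\nabla f(x_0)\|\ge a(\bar x)/R$, so initially
$f(x_0)-f(x)\ge400s^2d^2/T$. A short step occurs only while this difference is
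below $16s^2d^2$, and it at least doubles the difference. So there are at most
$T$ short steps.
\end{proof}

The second rule moves a point $p$ towards the projection of a center $c$ onto
$K_t$. It keeps an auxiliary point $u\ne c$ and the sets
\begin{align*}
H(u)&=\{z:\ip{u-c}{z-u}\ge0\},\\
S(u)&=\{z\in H(u):\|z-c\|^2\le\|u-c\|^2+d^2\}.
\end{align*}
We have
\begin{equation}\label{pyth}
\|z-c\|^2\ge\|u-c\|^2+\|z-u\|^2\qquad(z\in H(u)),
\end{equation}
so $S(u)$ lies in the ball of radius $d$ about $u$.

\medskip\noindent
{\bf Rule P} (parameters $0<s\le1/2$, $c$ and $t\ge f^*$). Let $y$ be the probe
with weight $s$ from $p$ to $S(u)$. If $f(y)\le\max\{f(p),t\}+16s^2d^2$, replace
$p$ by $y$; this is a \emph{move}. Otherwise replace $u$ by the projection of
$c$ onto $H(u)\cap\{z:\ip{\nabla f(y)}{z-y}\le0\}$; this is a \emph{cut}.

\begin{lemma}[effect of a cut]\label{ruleP}
If $K_t\subset H(u)$, then this inclusion persists after a cut, and the cut
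increases $\|u-c\|^2$ by more than $d^2$.
\end{lemma}

\begin{proof}
At a cut, $f(y)>t$. By pseudo-convexity, the intersection in Rule~P contains
$K_t$. It lies in $H(u')$, where $u'$ is the projection of $c$ onto it. By
Lemma~\ref{probe} it does not meet $S(u)$, so $u'\in H(u)\setminus S(u)$.
\end{proof}

Both auxiliary problems of Rule~P reduce to problems in a plane. Thus each rule
takes $O(n)$ arithmetic operations.

\section{Adaptive Descent Algorithm and its Convergence}

The algorithm works in stages of doubling length. Steps~1, 2 and~3 provide the
rates $k^{-1}$, $\theta^{-2}k^{-2}$ and $\theta^{-1}k^{-5/3}$, respectively. None
of them uses $\theta$.

\medskip\noindent{\bf Algorithm.}

\smallskip\noindent
Step 0. Evaluate $x_0$ and $x_0^+$. Set $T=1$ and $\hat s=1/2$.

\smallskip\noindent
Step 1. Set $d=R/\sqrt T$. Evaluate the points $w_0,\dots,w_{T-1}$ of
Lemma~\ref{norm}.

\smallskip\noindent
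Step 2. Let $x$ be the record and $w=x_0$. Apply Rule~D $3T$ times with parameter
$\hat s$. If $f(x)$ has decreased by at least $16\hat s^2R^2$, replace $\hat s$ by
$\min\{2\hat s,1/2\}$. Otherwise replace it by $\hat s/2$.

\smallskip\noindent
Step 3 (omitted if $T<8$). Set
\[
s=(T^{-2}\ln T)^{1/3},\qquad m=\lceil3s^{-1}\ln T\rceil,\qquad\tau=16s^2d^2m .
\]
Draw $i$ uniformly from $\{0,\dots,T-1\}$, independently of the past. Set
\[
c=w_i+Td\,\nu(w_i),\qquad u=w_i,\qquad w=x_0,
\]
and let $x$ be the best of $x_0^+,w_0,\dots,w_{T-1}$. Repeat the following
\emph{round}, carrying $x,w,u$ over from one round to the next.
\begin{enumerate}
\item[(i)] Apply Rule~D with parameter $s$ until $f(x)$ has decreased by at
least $2\tau$.
\item[(ii)] Set $p=x$ and $t=f(x)$. Apply Rule~P until $m$ moves have been made.
\item[(iii)] Replace $x$ by $p^+$ if $f(p^+)<f(x)$.
\end{enumerate}
Interrupt Step~3 as soon as the two rules have been applied $150T$ times in
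total.

\smallskip\noindent
Step 4. Double $T$ and go to Step~1.

\medskip
A stage takes at most $307T$ calls. Hence stage $T$ is complete after at most
$620T$ calls from the start. We denote by $x_k$ the record after $k$ calls, so
that $f(x_k)$ is nonincreasing.

\begin{theorem}[estimate for one randomized stage]\label{stage}
If $T\ge10^6$ and the index drawn in Step~3 satisfies (\ref{good}), then the
record $\bar x$ at the end of that step satisfies
\[
a(\bar x)<40sd^2=40R^2(\ln T)^{1/3}T^{-5/3}.
\]
\end{theorem}

\begin{proof}
Suppose that $a(\bar x)\ge40sd^2$, so that Lemma~\ref{ruleD} applies to Step~3.
We show that the rules can then be applied only fewer than $150T$ times, which
is a contradiction. For $T\ge10^6$, the definitions give
\begin{equation}\label{numbers}
\sqrt m\le2sT,\qquad9m<7T,\qquad9d/T\le(\sqrt2-1)\sqrt\tau .
\end{equation}
Let $t_j$ be the value of $t$ in round $j$, and let $p_j$ be the final point $p$
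of that round. The numbers $t_j$ decrease. By Lemma~\ref{norm} and the choice of
the initial $x$, they lie below both $f(w_i)$ and $f^*+d^2$.

\smallskip
\emph{1. The Lebesgue sets are almost equally distant from $c$.}
Put $h_j=\operatorname{dist}(c,K_{t_j})$. Initially $\|u-c\|=Td$, and
$H(u)=\{z:\ip{\nu(w_i)}{z-w_i}\le0\}$ contains every point better than $w_i$. By
Lemma~\ref{ruleP}, $K_{t_j}\subset H(u)$ throughout part (ii) of round $j$. By
(\ref{good}) and Lemma~\ref{norm},
\[
\|c-x^*\|^2\le T^2d^2+16Td^2+2R^2=T^2d^2+18Td^2 .
\]
Consequently, in round $j$,
\begin{equation}\label{range}
Td\le\|u-c\|\le h_j\le\|c-x^*\|\le(T+9)d .
\end{equation}
Lemma~\ref{ruleP} also shows that there are at most $18T$ cuts in all the rounds
together. Finally, (\ref{pyth}) gives $\|u-x^*\|^2\le18R^2$.

\smallskip
\emph{2. The point $p_j$ is an approximate projection.} We claim that
\begin{equation}\label{proj}
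f(p_j)\le t_j+\tau,\qquad\|p_j-c\|<h_j+d/T .
\end{equation}
The first inequality follows from the test for a move.

For the second, note that all targets of both rules, and the initial $x$, lie
within $6R$ of $x^*$. The points $x$ and $p$ change only through convex
combinations with targets and through at most $150T$ steps $z\mapsto z^+$. These
steps start in $K_{f(x_0)}$, so by (\ref{basic}) their length is at most $R$.
Therefore always
\[
\|x-c\|\le(T+9)d+(6+150T)R<T^2d/2 .
\]
By (\ref{range}), every target of Rule~P in round $j$ lies within
$(h_j^2+d^2)^{1/2}\le h_j+d/(2T)$ of $c$. The point $p_j$ is a convex combination
of these targets and of $x$, in which $x$ has weight $(1-s)^m\le T^{-3}$. This
proves (\ref{proj}).

\smallskip
\emph{3. Few rounds can be completed.} Suppose that $J\ge3$ rounds are completed.
For $2\le j\le J$ put
\[
D_j=t_{j-1}-t_j\ge2\tau,\qquad B_j=h_j-h_{j-1}+d/T .
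\]
Let $2\le j<J$. By (\ref{proj}), there is a point $q$ on the segment $[p_j,c]$
with $\|q-p_j\|\le B_j$ and $\|q-c\|<h_{j-1}$. Thus $f(q)>t_{j-1}$, and
(\ref{upper}) yields
\[
\tfrac12D_j\le D_j-\tau\le f(q)-f(p_j)\le\|\nabla f(p_j)\|B_j+B_j^2 .
\]
On the other hand, $t_{j+1}\le f(p_j^+)-2\tau$ by (iii) and (i). Hence
\[
\tfrac14\|\nabla f(p_j)\|^2\le f(p_j)-f(p_j^+)\le D_{j+1}.
\]
Combining the two estimates, we get
$\frac12D_j\le2\sqrt{D_{j+1}}B_j+B_j^2\le\frac18D_{j+1}+9B_j^2$, and so
\[
\sqrt{D_j}\le\tfrac12\sqrt{D_{j+1}}+\tfrac92B_j .
\]
Sum over $2\le j<J$, and use $D_J\le d^2$ and (\ref{range}):
\[
(J-2)\sqrt{2\tau}\le\sum_{j=2}^{J-1}\sqrt{D_j}
\le\sqrt{D_J}+9\sum_{j=2}^{J-1}B_j\le82d+\frac{9(J-2)d}{T}.
\]
By (\ref{numbers}), $J\le2+82d/\sqrt\tau$. This is also true if $J<3$.

\smallskip
\emph{4. Counting.} A round, complete or not, contains at most $2m$ full steps
and at most $m$ moves. In all there are at most $T$ null steps, $T$ short steps
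and $18T$ cuts. By (\ref{numbers}), the number of applications is at most
\[
20T+3m(J+1)\le20T+9m+\frac{246\sqrt m}{4s}<150T . \qedhere
\]
\end{proof}

In the next theorem $\theta=0$ is allowed. Condition (c) is then automatic, and
we read $1/0$ as $+\infty$.

\begin{theorem}[rate of convergence]\label{main}
If
\begin{enumerate}
\item[(a)] $f$ is continuously differentiable and pseudo-convex on $\Rn$ and
satisfies Condition~A with constant $\mu$,
\item[(b)] $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$,
\item[(c)] inequality (\ref{theta}) holds on $K_{f(x_0)}$ with some
$\theta\in[0,1]$,
\end{enumerate}
then, for all $k\ge2$ and an absolute constant $C$,
\begin{equation}\label{rate}
\E f(x_k)-f^*\le C\mu R^2\min\Bigl\{\frac1{\theta^2k^2},\
\frac{(\ln k)^{1/3}}{\theta k^{5/3}},\ \frac1k\Bigr\}.
\end{equation}
The first and the third estimates hold for every outcome of the random draws.
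\end{theorem}

\begin{proof}
Let $\mu=1$. As $f(x_0)-f^*\le R^2$, we may assume $k\ge620$. Let $\bar T$ be the
largest power of two with $620\bar T\le k$. Stage $\bar T$ is complete after $k$
calls, and $\bar T>k/1240$. The third estimate follows from Lemma~\ref{norm}.

Let $\theta>0$, and let $\Delta$ denote the error of the current record. We prove
by induction that at the beginning of Step~2
\begin{equation}\label{inv}
\theta\Delta\le160\hat sR^2/T,\qquad\hat s\le40/(\theta T).
\end{equation}
By Lemma~\ref{norm}, the first inequality holds whenever $\hat s=1/2$. In
particular, (\ref{inv}) holds for $T=1$.

Suppose that the test in Step~2 is passed. Then $16\hat s^2R^2\le\Delta$, so
$\hat s\le10/(\theta T)$. This gives the second inequality at the next stage.
The first one persists, because either $\hat s/T$ is unchanged or the new
$\hat s$ equals $1/2$.

Suppose that the test fails. Then fewer than $T$ of the $3T$ steps were full. By
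Lemma~\ref{ruleD} and (\ref{atheta}), the new record has
$\theta\Delta<40\hat sR^2/T$. Both inequalities therefore hold with $\hat s/2$
and $2T$. This proves (\ref{inv}). It gives $\Delta\le6400R^2/(\theta T)^2$, and
hence the first estimate.

For the second estimate, put $\varepsilon_T=C_1R^2(\ln2T)^{1/3}T^{-5/3}$. Here
$C_1\ge40$ is chosen so that $\varepsilon_T\ge2R^2$ for $T<10^6$. Call stage $T$
good if $T<10^6$ or if its index satisfies (\ref{good}). By
Theorem~\ref{stage}, $a(x_k)\le\varepsilon_T$ for every good stage $T\le\bar T$.
By Lemma~\ref{norm}, the last $j$ stages up to $\bar T$ all fail to be good with
probability at most $8^{-j}$. Since
$\varepsilon_{\bar T/2^j}\le4^j\varepsilon_{\bar T}$, we obtain
\begin{equation}\label{Ea}
\E\,a(x_k)\le\sum_{j\ge0}8^{-j}4^j\varepsilon_{\bar T}=2\varepsilon_{\bar T}.
\end{equation}
It remains to apply (\ref{atheta}).
\end{proof}

The usual device of interleaving runs removes the inputs $\mu$ and $R$.

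\begin{corollary}[fully adaptive version]\label{adapt}
There is a monotone method whose only inputs are $x_0$ and arbitrary numbers
$\mu_0,R_0>0$, and which under (a)--(c) satisfies (\ref{rate}) with $C$ replaced
by $C'\Lambda^6$. Here $C'$ is absolute and
$\Lambda=1+|\ln(\mu/\mu_0)|+|\ln(R/R_0)|$.
\end{corollary}

\begin{proof}
Enumerate the pairs $(i,j)\in\mathbb Z^2$ in order of increasing
$\max\{|i|,|j|\}$. To each pair assign a copy of the algorithm with inputs
$(2^i\mu_0,2^jR_0)$. A copy with wrong inputs is discarded if one of its
operations is undefined. At time $l=1,2,\dots$, give one call to every copy
whose number $r$ is such that $\lceil r^{3/2}\rceil$ divides $l$, and keep the
common record. At most $3l$ calls are made up to time $l$.

A copy with number $O(\Lambda^2)$ has inputs in $[\mu,2\mu)\times[R,2R)$. It
receives at least $\lfloor k/(C_2\Lambda^3)\rfloor$ of the first $k$ calls, with
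$C_2$ absolute. Apply Theorem~\ref{main} to this copy. If it has received fewer
than two calls, use $f(x_0)-f^*\le\mu R^2$.
\end{proof}

\begin{remark}[degenerating $\theta$]
The new term also improves asymptotic rates for a fixed function. Suppose only
that $\ip{\nabla f(x)}{x-x^*}\ge\kappa(f(x)-f^*)^\beta$ on $K_{f(x_0)}$, with
$\kappa>0$ and $\beta\ge1$. Then (\ref{Ea}) and Jensen's inequality give
\[
\E f(x_k)-f^*=O\bigl((k^{-5}\ln k)^{1/(3\beta)}\bigr).
\]
For $\beta=3/2$ the power is $k^{-10/9}$. Substituting
$\theta=\kappa(f(x_k)-f^*)^{1/2}$ in the other two terms of (\ref{rate}) would
give only $k^{-1}$.
\end{remark}

\section{Sharpness of the Convergence Estimate}

We use the classical scheme of a smoothed chain of constraints \cite{NY,GN} in a
random orthonormal frame \cite{WS}. The difficulty is that smoothing may destroy
pseudo-convexity. The next lemma gives a condition under which it does not. We
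write $z_+=\max\{z,0\}$, componentwise for vectors.

\begin{lemma}[pseudo-convex smoothing]\label{smooth}
Let $\ell_j$ be finitely many functions on $\Rn$, each of them linear or the
distance to a point. Let $b_j\in C^2[0,\infty)$ satisfy $b_j'\ge1$ and
$b_j''\le Kb_j'$, with $b_j>0$ if $\ell_j$ is a distance. If $L\ge4K>0$, then
\[
F(x)=\min_{t\ge0}\Bigl\{t+\frac L2\bigl\|(\ell(x)-b(t))_+\bigr\|^2\Bigr\}
\]
is continuously differentiable and pseudo-convex. For any minimizing $t$ and
$r=(\ell(x)-b(t))_+$, we have $\nabla F(x)=L\sum_{r_j>0}r_j\nabla\ell_j(x)$ and
\begin{equation}\label{opt}
L\|r\|_1\le L\ip{r}{b'(t)}\le1,\qquad L\ip{r}{b'(t)}=1\ \text{ if }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Relations (\ref{opt}) follow from optimality in $t$ and from $b_j'\ge1$. Let $g$
be the claimed gradient. Take $y$ with $F(y)\le F(x)$, and let
$(\tilde t,\tilde r)$ be a corresponding pair for $y$.

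The function $\varphi(\xi)=L\ip{r}{b(\xi)-b(t)}$ satisfies
$\varphi''\le K\varphi'$, so $\varphi'(\xi)\exp(-K\xi)$ is nonincreasing. With
(\ref{opt}), this gives $K\varphi(\tilde t)\le\exp(K(\tilde t-t))-1$, both for
$\tilde t\ge t$ and for $\tilde t<t$. Put $z=KL\ip{r}{\tilde r-r}$. By convexity
of the $\ell_j$,
\[
K\ip{g}{y-x}\le KL\ip{r}{\ell(y)-\ell(x)}\le\exp(K(\tilde t-t))-1+z .
\]
The vectors $r,\tilde r$ are nonnegative and have norm at most $1/L$. Hence
$|z|\le1/4$ and $z^2\le\frac14KL\|\tilde r-r\|^2$. Therefore
\[
K(\tilde t-t)=K(F(y)-F(x))-z-\tfrac12KL\|\tilde r-r\|^2\le-z-z^2\le\ln(1-z).
\]
The first inequality is strict if $F(y)<F(x)$ or $\tilde r\ne r$. In either case
we get $\ip{g}{y-x}<0$.

Taking $y=x$ shows that $r$, and hence $g$, does not depend on the minimizing
$t$. The minimizers are locally bounded, so Danskin's theorem gives $F\in C^1$
and $\nabla F(x)=g$. The case $F(y)<F(x)$ is pseudo-convexity.
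\end{proof}

\begin{theorem}[lower estimate for all first-order methods]\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let
$k\ge1$, $\theta\in[0,1]$, $\mu,R>0$ and $n\ge C_0k^5$. For every randomized
method that makes $k$ calls and returns a point $\hat x$, some function
satisfying (a)--(c) has
\[
\E f(\hat x)-f^*\ge c_0\mu R^2\min\Bigl\{\frac1{\theta^2k^2},\
\frac1{\theta k^{5/3}},\ \frac1k\Bigr\}.
\]
This function has a bounded gradient and bounded Lebesgue sets, and it satisfies
(\ref{theta}) on all of $\Rn$.
\end{theorem}

\begin{proof}
By translation and scaling, it suffices to treat $x_0=0$ and one pair $(\mu,R)$
of our choice.

\smallskip
\emph{1. Construction.} Put
\begin{gather*}
N=k+2,\quad R=6\sqrt N,\quad K=6N^{1/3},\quad\gamma=\max\{2\theta,N^{-1/3}\},\\
L=100N\gamma^2,\quad V=\min\{L,1/(2K\theta)\},\quad\mu=4L,\\
\psi(z)=z+\ln\frac{1+\exp(z/\gamma)}2,\qquad t_j=2-j/N .
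\end{gather*}
Let $e_1,\dots,e_N$ be orthonormal and $x^*=-6\sum_je_j$, so that $\|x^*\|=R$.
Take
\begin{align*}
\ell_0(x)&=\|x\|,&b_0(t)&=2R(1+t),\\
\ell_j(x)&=\ip{e_j}{x},&b_j(t)&=\psi(t-t_j)\quad(1\le j\le N),\\
\ell_*(x)&=\|x-x^*\|,&b_*(t)&=(1+Kt)^2 .
\end{align*}
We have $1\le\psi'\le1+1/\gamma$, $\psi''\le\psi'/\gamma\le K\psi'$ and $L\ge4K$.
So Lemma~\ref{smooth} applies. With its function $F$, define
\[
f(x)=F(x)+V\chi(\ell_*(x)),\quad\chi(\rho)=q\bigl((\rho-1)_+^2\bigr),\quad
q(z)=1-(1-z)_+^2 .
\]
If $\theta>1/2$, omit the index $*$ and put $V=0$; the arguments below that
concern them are then not needed.

Since $\gamma\le2$, we have $\psi(z)\ge\frac32z-1$. Thus
$b_j(t)-\ell_j(x^*)\ge\frac32t+2$ for $0\le j\le N$. In particular
$f(x^*)=0=f^*$. Moreover, for every index,
\begin{equation}\label{slack}
b_j(t)-\ell_j(x^*)\ge\Bigl(\theta t+\frac1{2K}\Bigr)b_j'(t).
\end{equation}
For $1\le j\le N$, the right side is at most
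$\frac\gamma2(t+1)(1+\frac1\gamma)\le\frac32(t+1)$. For $j=0$ and $j=*$, the left
side divided by $b_j'(t)$ equals $t+\frac12$ and $\frac t2+\frac1{2K}$,
respectively.

\smallskip
\emph{2. Condition (a).} For fixed $t$, the squared norm in the definition of $F$
is a sum of at most three squared distances to convex sets. A squared distance
minus $\|\cdot\|^2$ is concave, so $F$ satisfies Condition~A with constant
$3L/2$. On $[0,\infty)$, the function $q$ is an infimum of affine functions with
slopes in $[0,2]$. Hence $\chi\circ\ell_*$ satisfies Condition~A with constant
$2$, and $f$ satisfies it with constant $4L$.

Let $\omega(\rho)=\min_{t\ge0}\{t+\frac L2(\rho-b_*(t))_+^2\}$. This function
vanishes on $[0,1]$, increases strictly afterwards, and has $\omega(2)\le1/K<1$.
We have $F\ge\omega\circ\ell_*$, with equality where $\ell_*\le2$, because all
other residuals vanish there. Since $\chi=1$ on $[2,\infty)$, the value $f(x)$ is
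a strictly increasing function of $F(x)$. Where $1<\ell_*<2$, the gradients of
both terms of $f$ are positive multiples of $x-x^*$. Elsewhere
$\nabla f=\nabla F$. So $f$ is pseudo-convex.

By (\ref{opt}), $\|\nabla F\|\le1$, and every minimizing $t$ satisfies
\begin{equation}\label{size}
\|x\|\le2R(1+t)+1 .
\end{equation}
As $t\le f(x)$, the gradient and the Lebesgue sets of $f$ are bounded.

\smallskip
\emph{3. Condition (c).} By convexity of the $\ell_j$,
\[
\ip{\nabla F(x)}{x-x^*}\ge L\|r\|^2+L\ip{r}{b(t)-\ell(x^*)} .
\]
The second term of $f$ contributes $V\rho\chi'(\rho)\ge0$, where
$\rho=\ell_*(x)$. If $t>0$, then (\ref{opt}) and (\ref{slack}) bound the right
side from below by
$L\|r\|^2+\theta t+\frac1{2K}\ge\theta(F(x)+V)\ge\theta f(x)$. If $t=0$, the right
side is at least $2F(x)$. In this case $\xi=(\rho-1)_+\le1/L$, so
$\rho\chi'(\rho)\ge4\xi(1-\xi^2)\ge2\xi^2\ge\chi(\rho)$. Thus (\ref{theta}) holds
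in both cases.

\smallskip
\emph{4. A call reveals one vector.} Put $\eta=1/(30NR)$. For $1\le i<N$, define
$F_i$ like $F$, but with the indices $0,\dots,i$ only. We claim that if
\begin{equation}\label{small}
|\ip{e_j}{x}|\le\eta\|x\|\qquad(i\le j\le N),
\end{equation}
then $f(x)=F_i(x)+V\ge1+V$ and $\nabla f(x)=\nabla F_i(x)$.

Let $t$ be a minimizer for $F_i(x)$. It satisfies (\ref{opt}) and (\ref{size}).
Suppose that $z=t-t_i<-\frac1{2N}$. Then $\|x\|\le7R$ and
$|\ip{e_i}{x}|\le\frac1{4N}\le\frac12|\psi(z)|$, so $r_i\ge\frac12|\psi(z)|$. On
$[-\gamma,0]$ we have $\psi'\ge\frac1{4\gamma}$. Hence $Lr_i\psi'(z)$ is at least
$L/(64N\gamma^2)>1$ if $z\ge-\gamma$, and at least $L/8>1$ if $z<-\gamma$. Both
contradict (\ref{opt}).

So $t\ge t_i-\frac1{2N}\ge1$, and $\|x\|\le5Rt$. For $i<j\le N$ this gives
\[
b_j(t)\ge t-t_j\ge\max\Bigl\{\frac1{2N},t-2\Bigr\}\ge\frac t{6N}\ge\ell_j(x).
\]
Also $\ell_*(x)\le6Rt\le K^2t^2\le b_*(t)$. The omitted terms are nonnegative and
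vanish at $t$. Therefore $t$ is a minimizer for $F(x)$ as well, with the same
value and gradient. Finally, $F(x)\ge1>\omega(2)$ implies $\ell_*(x)>2$. This
proves the claim.

\smallskip
\emph{5. Random frame.} Choose $(e_j)$ uniformly at random, and count $\hat x$ as
call number $k+1=N-1$. Consider the run in which call $i$ is answered by
$F_i+V$. Its $i$-th point depends only on $e_1,\dots,e_{i-1}$ and on the random
seed of the method. Given these, each $e_j$ with $j\ge i$ is uniform on the unit
sphere of a subspace of dimension at least $n-N$.

By Chebyshev's inequality and a union bound, (\ref{small}) holds at all calls
with probability at least $1-N^2/(\eta^2(n-N))$. This is at least $1/2$ if $C_0$
is large enough. On this event the run coincides with the run on $f$, and
$f(\hat x)\ge1+V$. Hence some fixed frame gives
\[
\frac{\E f(\hat x)-f^*}{\mu R^2}\ge\frac{1+V}{288LN}.
\]
If $\gamma=2\theta$, then $1/(LN)=1/(400\theta^2N^2)$. Otherwise
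$\gamma=N^{-1/3}$ and $V/(LN)=\min\{1/N,\,1/(1200\,\theta N^{5/3})\}$. Since
$N\le3k$, the theorem follows.
\end{proof}

\section{Conclusions}

For pseudo-convex functions satisfying Condition~A and (\ref{theta}), the rate
$\theta^{-2}k^{-1}$ of \cite{Gab} can be replaced by the three-term rate
(\ref{rate}), also when no parameter is known. With
$Q=\mu R^2/\varepsilon$ large, the optimal number of calls for expected error
$\varepsilon$ in high dimension is of order
\[
\min\bigl\{\sqrt Q/\theta,\ (Q/\theta)^{3/5},\ Q\bigr\},
\]
up to a logarithmic factor in the middle term.

Two questions remain open here: whether the factor $(\ln k)^{1/3}$ is necessary,
and whether a deterministic method can attain the middle term. Our absolute
constants are large and have not been optimized, and we make no claim about
practical performance.

\begin{thebibliography}{99}
\bibitem{CH} Y.~Carmon, O.~Hinder. Making SGD parameter-free. arXiv:2205.02160.
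\bibitem{FW} M.~Frank, P.~Wolfe. An algorithm for quadratic programming.
Naval Res. Logist. Quart. 3 (1956).
\bibitem{Gab} Z.R.~Gabidullina. A fully adaptive steepest descent method.
arXiv:2108.05027.
\bibitem{GH} E.~Gbaguidi, J.~Hermant. Accelerated stochastic zeroth-order
quasar-convex optimization. arXiv:2607.19965.
\bibitem{GGK} S.~Guminov, A.~Gasnikov, I.~Kuruzov. Accelerated methods for
$\alpha$-weakly-quasi-convex problems. arXiv:1710.00797.
\bibitem{GN} C.~Guzm\'an, A.~Nemirovski. On lower complexity bounds for
large-scale smooth convex optimization. J. Complexity 31 (2015).
\bibitem{HMR} M.~Hardt, T.~Ma, B.~Recht. Gradient descent learns linear
dynamical systems. J. Mach. Learn. Res. 19 (2018).
\bibitem{Hau} Y.~Haugazeau. Sur les in\'equations variationnelles et la
minimisation de fonctionnelles convexes. Thesis, Universit\'e de Paris, 1968.
\bibitem{HLS} E.~Hazan, K.Y.~Levy, S.~Shalev-Shwartz. Beyond convexity:
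stochastic quasi-convex optimization. ar\-Xiv:1507.02030.
\bibitem{HSS} O.~Hinder, A.~Sidford, N.S.~Sohoni. Near-optimal methods for
minimizing star-convex functions and beyond. arXiv:1906.11985.
\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, Yu.~Nesterov. New variants of
bundle methods. Math. Program. 69 (1995).
\bibitem{Man} O.L.~Mangasarian. Pseudo-convex functions. J. SIAM Control 3
(1965).
\bibitem{MR20} D.~Mart\'inez-Rubio. Global Riemannian acceleration in hyperbolic
and spherical spaces. arXiv:2012.03618.
\bibitem{MR25} D.~Mart\'inez-Rubio. Smooth quasar-convex optimization with
constraints. arXiv:2510.01943.
\bibitem{NY} A.S.~Nemirovsky, D.B.~Yudin. Problem Complexity and Method
Efficiency in Optimization. Wiley, 1983.
\bibitem{Nes83} Yu.~Nesterov. A method of solving a convex programming problem
with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).
\bibitem{Nes84} Yu.~Nesterov. Minimization methods for nonsmooth convex and
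quasiconvex functions. Ekonomika i Mat. Metody (1984).
\bibitem{NGGD} Yu.~Nesterov, A.~Gasnikov, S.~Guminov, P.~Dvurechensky.
Primal-dual accelerated gradient methods with small-dimensional relaxation
oracle. arXiv:1809.05895.
\bibitem{Ora} F.~Orabona. Normalized gradients for all. arXiv:2308.05621.
\bibitem{WW} J.-K.~Wang, A.~Wibisono. Continuized acceleration for quasar convex
functions in non-convex optimization. arXiv:2302.07851.
\bibitem{WS} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing
composite objectives. Adv. Neural Inf. Process. Syst. 29 (2016).
\end{thebibliography}
\end{document}
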